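# Root-$n$ Prediction With Future Measurement Errors Smaller Than Past Ones: A Sharp Threshold for Exponential Power Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Carroll, Delaigle and Hall (2009) showed that the regression of a response on a contaminated future covariate can be estimated at the rate $n^{-1/2}$ if the future error is sufficiently smoother than the training error. We show that this condition is not necessary. We also determine how far it can be relaxed when the two error densities are known and their logarithms are polynomials of the same even degree $p\ge4$. If the true covariate $X$ is bounded, or if $E\exp\{(X/s)^p\}$ is bounded, there is an explicit threshold, strictly less than one, for the ratio of the future error scale to the training error scale. The pointwise minimax rate is $n^{-1/2}$ above the threshold and slower below it. For errors with density proportional to $\exp(-u^4)$ and bounded $X$, the threshold is about $0.392$. If the two errors have the same symmetric density in this family, the parametric rate is attainable under a bound on $E|X|^\gamma$ if and only if $\gamma\ge p-2$. No smoothness of the regression curve is needed.

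**Some Key Words:** Deconvolution, Errors-in-variables, Laplace transform, Minimax lower bound, Parametric rates, Unbiased estimation

**Short title:** Prediction With Smaller Future Errors

## 1 Introduction

Suppose that we observe independent and identically distributed pairs $(W_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=g(X_i)+\epsilon_i,\qquad W_i=X_i+U_i,\tag{1.1}$$
where $X_i$, $U_i$ and $\epsilon_i$ are independent. A future response is to be predicted from $T=X+U^F$, where $X$ is distributed like $X_i$ and $U^F$ is an independent error. The densities $f_U$ and $f_{U^F}$ are known, and the target is
$$\mu(t)=E(Y\mid T=t)=E\{g(X)f_{U^F}(t-X)\}/f_T(t).$$

Carroll, Delaigle and Hall (2009), henceforth CDH, estimate $\mu$ by inverting the ratio $f^{\rm Ft}_{U^F}/f^{\rm Ft}_U$ of the characteristic functions. Their estimator has the parametric rate when this ratio is integrable. When the two errors have the same law it reduces to a Nadaraya–Watson estimator, and when the ratio grows it has deconvolution rates. CDH prove a lower bound for ordinary smooth errors and indicate that optimality extends to supersmooth errors. Their Remark 4.2 ties the parametric rate to the future error being smooth enough. One would therefore expect that a more accurate future instrument rules out that rate.

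We show that it does not. Consider errors satisfying
$$f_U=e^{-V},\quad f_{U^F}=e^{-V_F},\qquad V(u)=u^p+\cdots,\quad V_F(u)=(u/\lambda)^p+\cdots,\tag{1.2}$$
where $V$ and $V_F$ are real polynomials of even degree $p$, and $\lambda>0$. The leading coefficient of $V$ only fixes the unit of measurement. The basic example is an exponential power error $U$, with $U^F$ distributed like $\lambda U$. Normal errors correspond to $p=2$.

For $p\ge4$ and a sufficiently light-tailed covariate, we find the value of $\lambda$ at which the parametric rate is lost, and it is less than one. For example, with quartic errors and a bounded covariate, root-$n$ prediction is possible for an instrument whose error variance is one sixth of that in the training sample. When the two errors have the same symmetric quartic law, a finite variance of $X$ is enough. So even in the classical setting, where measurement error is usually ignored for prediction, taking it into account can remove the need to smooth.

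Parametric rates in related problems have mostly come from a target that is smoother than the noise. See Delaigle (2007) and Delaigle, Hall and Müller (2007), and Taupin (2001) for polynomial and exponential regression. Butucea and Comte (2009) treat general linear functionals and obtain the parametric rate when the ratio of Fourier transforms is square integrable. Mynbaev and Martins-Filho (2015) extend the estimator of CDH and establish its asymptotic normality. For normal mixtures, Kim (2014) shows that a logarithmic loss in integrated squared error cannot be avoided. We know of no earlier root-$n$ result for $\mu$ when $U^F$ is a contracted copy of $U$.

Several of our tools have precedents. Belomestny and Goldenshluger (2021) invert Laplace transforms on vertical lines to avoid the zeros of $f_U^{\rm Ft}$. They expand the resulting kernels in geometric series and find the moment conditions under which the zeros do no harm. In our problem the zeros improve the rate. Meister (2007) exploits bounded support through analytic continuation. Our lower bound is inspired by the use of imaginary noise in Stefanski (1989) and Stefanski and Cook (1995).

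Section 2 constructs the estimators. Section 3 gives their rates and the lower bounds. All proofs are in the Appendix.

## 2 Estimators

Throughout, $p\ge4$ is even unless stated otherwise, and
$$q=\frac p{p-1},\qquad r=q-1,\qquad c_p=(p-1)p^{-q},\qquad \psi=q\Big(\frac\pi2-\frac\pi p\Big)=\pi-\frac{q\pi}2 .$$
Note that $0<\psi<\pi/2$, and that $\sup_u(\xi u-au^p)=c_pa^{-r}|\xi|^q$ for real $\xi$ and $a>0$. We assume that $|g|\le1$.

### 2.1 Estimators for the general case

Suppose that a real function $K$ satisfies
$$E\,K(z-U)=f_{U^F}(z)\quad\text{for all real }z.\tag{2.1}$$
Subject to integrability, $K(t-W_i)$ and $Y_iK(t-W_i)$ are then unbiased for $f_T(t)$ and $\mu(t)f_T(t)$. As in CDH, we take
$$\hat\mu(t)=\frac{\sum_iY_iK(t-W_i)}{\sum_iK(t-W_i)}.\tag{2.2}$$
We truncate this ratio to $[-1,1]$, and set it to zero if the denominator is not positive.

To solve (2.1), put $M(\zeta)=Ee^{-\zeta U}$ for complex $\zeta$. The function $e^{\zeta w}/M(\zeta)$, evaluated at $w=z-U$, has mean $e^{\zeta z}$. It therefore suffices to write $f_{U^F}$ as a superposition of exponentials. Fourier inversion uses only imaginary $\zeta$, where $|M|$ is smallest, but there are other choices.

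Let
$$\vartheta_j=(2j+1)\pi/p,\qquad\omega_j=e^{-i\vartheta_j},\qquad j=0,\dots,p-1.$$
The entire function $F=f_{U^F}$ grows in the directions $\omega_j$ and decays in the directions $\omega_je^{\pm i\pi/p}$. Let $\Gamma_j$ be the contour that comes in to the origin along the ray of $\omega_je^{-i\pi/p}$ and leaves along the ray of $\omega_je^{i\pi/p}$. Define
$$L_j(\zeta)=\frac1{2\pi i}\int_{\Gamma_j}F(u)e^{-\zeta u}\,du,\qquad 
K(w)={\rm Re}\sum_{j=0}^{p-1}\int_{\mathcal C_j}e^{\zeta w}\,\frac{L_j(\zeta)}{M(\zeta)}\,d\zeta .\tag{2.3}$$
The path $\mathcal C_j$ starts at $0$, avoids the zeros of $M$, and eventually follows a ray $\arg\zeta=\alpha_j$ with $|\alpha_j-\vartheta_j|<\pi/(2q)$.

If every path is taken along the imaginary axis, (2.3) reduces formally to the kernel of CDH. The gain comes from sending the $p$ terms in different directions.

### 2.2 The case of equal symmetric errors

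Suppose that $V_F=V$ and that $V$ is even. Put $A_j(\eta)=2\pi iL_j(i\eta)$ and
$$A=A_0+\tfrac12\sum_{0<j<p/2-1}A_j,\qquad A^*(\eta)=\overline{A(\bar\eta)} .$$
We show in the Appendix that $f_U^{\rm Ft}=A+A^*$. We also show that $A^*/A=e^{iS}$ far out in a sector around the positive axis, where $S$ is analytic and is real on that axis. In this case we use
$$K(w)=\frac{\sin(\eta_0w)}{\pi w}+\frac2\pi\,{\rm Re}\int_{\mathcal C}\frac{\cos(\eta w)}{1+e^{iS(\eta)}}\,d\eta,\qquad \mathcal C=\{\eta_0+ye^{-i\sigma}:y\ge0\}.\tag{2.4}$$
Here $\sigma>0$ is small, $\eta_0$ is large and $S(\eta_0)\in2\pi\mathbb Z$. Neither constant depends on $n$. The first term is a sinc kernel with a fixed bandwidth. The second, which resembles the remainder in the Abel–Plana summation formula, removes its bias exactly.

## 3 Theoretical properties

Fix a real $t$ and a constant $B>1$. We use three classes of distributions of $X$:
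$$\mathcal X_0:\ |X|\le B,\qquad \mathcal X_s:\ E\exp\{(X/s)^p\}\le B\quad(s>0),\qquad\mathcal M_\gamma:\ E|X|^\gamma\le B\quad(\gamma>0).$$
For such a class $\mathcal X$, let
$$\mathcal R_n(\mathcal X)=\inf_{\check\mu}\,\sup\big[E\{\check\mu(t)-\mu(t)\}^2\big]^{1/2}.$$
The infimum is over all estimators. The supremum is over models (1.1) with the law of $X$ in $\mathcal X$, $|g|\le1$, $E\epsilon=0$ and $E\epsilon^2\le1$.

### 3.1 The threshold

Write $\|\alpha\|$ for the distance from $\alpha$ to $\pi\mathbb Z$. For $s\ge0$, define $N_s$ and $\lambda_p(s)$ by
$$N_s(\alpha)=2^r(1+s^q)|\cos\alpha|^q-\cos(q\|\alpha\|),$$
$$\lambda_p(s)^q=\max_{0\le j<p}\ \inf_{|\alpha-\vartheta_j|<\pi/(2q)}\frac{N_s(\alpha)}{\cos\{q(\alpha-\vartheta_j)\}}.\tag{3.1}$$
The numerator measures the growth of the $L_2$ norm of $e^{-\zeta W}/M(\zeta)$ in the direction $\alpha$. The denominator measures the decay of $L_j$ in that direction.

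**Proposition 3.1.** *For even $p\ge4$, the function $\lambda_p$ is continuous and nondecreasing, takes values in $(0,1)$, and tends to $1$ as $s\to\infty$. Also, $\lambda_p(0)\to0$ as $p\to\infty$. For $p=4$, the number $\Lambda=\lambda_4(s)^{4/3}$ is the unique root in $(0,1)$ of*
$$(1+s^{4/3})^3(1-\Lambda)(2+\Lambda)(1+2\Lambda)=(1+\Lambda+\Lambda^2)^3.\tag{3.2}$$

Solving (3.2) gives $\lambda_4(0)\approx0.392$, $\lambda_4(1)\approx0.820$ and $\lambda_4(2)\approx0.954$.

### 3.2 Parametric rates

**Theorem 3.1.** *Assume (1.2) with $p\ge4$. Let $s\ge0$ and $\lambda>\lambda_p(s)$. The paths in (2.3) can be chosen so that (2.1) holds and $EK^2(t-W)$ is bounded over $\mathcal X_s$. Consequently $\mathcal R_n(\mathcal X_s)\asymp n^{-1/2}$, and $\hat\mu$ attains this rate.*

When the two errors have the same symmetric law, much heavier tails are allowed.

**Theorem 3.2.** *Assume (1.2) with $p\ge4$, $V_F=V$ and $V$ even. The kernel (2.4) satisfies (2.1), and*
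$$|K(w)|\le C(1+|w|)^{p/2-1}.\tag{3.3}$$
*Consequently $\mathcal R_n(\mathcal M_\gamma)\asymp n^{-1/2}$ for $\gamma\ge p-2$, and $\hat\mu$ attains this rate.*

### 3.3 Optimal convergence rates

Neither threshold can be improved, by any estimator.

**Theorem 3.3.** *Assume (1.2) with $p\ge4$. Let $s\ge0$ and $0<\lambda<\lambda_p(s)$. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) If $s>0$, then $\mathcal R_n(\mathcal X_s)\ge n^{-1/2+c}$.*

*(b) If $s=0$, then*
$$n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big)\le\mathcal R_n(\mathcal X_0)\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$

**Theorem 3.4.** *Assume (1.2) with $p\ge4$, $V_F=V$ and $V$ even. If $0<\gamma<p-2$, then $n^{1/2}\mathcal R_n(\mathcal M_\gamma)\to\infty$.*

The lower bounds use only standard normal $\epsilon$, densities $f_X$ with bounded derivatives, and functions $g$ whose first $k$ derivatives are bounded by one, for any fixed $k$. They therefore persist under the smoothness assumptions of CDH.

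**Remark 3.1.** (*Comparison with Fourier inversion*). If $\lambda<1$, the ratio $f^{\rm Ft}_{U^F}/f^{\rm Ft}_U$ is in neither $L_1$ nor $L_2$. Otherwise its inverse transform would give the parametric rate for every $s$, contradicting Theorem 3.3 and Proposition 3.1. So the range $\lambda_p(s)<\lambda<1$ lies outside the parametric regimes of CDH and of Butucea and Comte (2009).

For transforms decaying like $\exp(-c|\eta|^q)$ and $\exp(-c|\lambda\eta|^q)$, and a covariate density of finite smoothness, the bound of Butucea and Comte is $n^{-\lambda^q/2}$ up to logarithms. At $p=4$ and $\lambda=1/2$ this is about $n^{-0.2}$, whereas Theorem 3.1 gives $n^{-1/2}$ for bounded $X$. There is no conflict with Theorem 4.3 of CDH, which requires $f^{\rm Ft}_{U^F}$ to decay at most polynomially.

**Remark 3.2.** (*Normal errors are exceptional*). For $p=2$ we have $N_s(\alpha)=1+2s^2\cos^2\alpha$, so (3.1) gives $\lambda_2(s)=1$. The proof of the lower bounds in Theorem 3.3 applies unchanged. Within the family (1.2), the normal case is thus the only one in which the parametric rate is lost at $\lambda=1$.

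**Remark 3.3.** (*Real zeros are not needed*). The Fourier transform of $\exp(-u^4)$ has only real zeros (Pólya, 1923). Hence the density proportional to $\exp(-u^4-u)$ has a characteristic function with no real zeros. It satisfies condition (4.4) of CDH, and Theorems 3.1 and 3.3 apply to it with the same threshold.

**Remark 3.4.** (*The two-error model*). Suppose, as in CDH, that $m$ of the $n$ observations have error density $f_{U^F}$ and the rest have error density $f_U$. Under the conditions of Theorem 3.1, the theorem applies to either subsample, since the first has scale ratio one. Using the larger subsample gives the rate $n^{-1/2}$ for every $m$.

**Remark 3.5.** (*Limitations*). We do not settle the case $\lambda=\lambda_p(s)$, or the exact exponent in Theorem 3.3(a). Our kernels use exact knowledge of the error densities, including their tails, and the constants may be large. We make no claim about performance at moderate sample sizes.

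## Appendix: Proofs

The constants $c,C>0$ may change from line to line. For $\zeta=\rho e^{i\alpha}$ with $|\alpha|\le\pi$, put
$$H(\zeta)=c_p\rho^q\cos(q\|\alpha\|),\qquad D(\zeta)=c_p\rho^q\cos(q\alpha)\,1_{\{|\alpha|<\pi/(2q)\}}.$$

We use the saddle point method in the following form. Let $P_R\to P$ be polynomials of degree $p$ with a common leading term. Suppose that, along a contour, ${\rm Re}\,P$ is eventually at least $c|v|^p$ and has a unique, nondegenerate minimum at a zero $v_0$ of $P'$. Then $P_R'$ has a zero $v_R\to v_0$. Translating the contour through $v_R$ and applying Laplace's method gives
$$\int e^{-R^pP_R(v)}\,dv=\{c_0+o(1)\}R^{-p/2}e^{-R^pP_R(v_R)},\qquad c_0\ne0.\tag{A.1}$$
This holds uniformly over compact sets of parameters.

### A.1 Proof of Proposition 3.1

Concavity of $\log\cos$ gives $\cos(q\alpha)\le\cos^q\alpha$ on $[0,\pi/2]$. Since also $N_s(\pi/2)=\cos\psi$, the function $N_s$ is strictly positive. Positivity, monotonicity and continuity of $\lambda_p$ follow, the last because $N_{s'}/N_s\to1$ uniformly as $s'\to s$.

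By symmetry we need only consider $\vartheta_j\le\pi/2$. At $\alpha=\pi/2-\sigma$, with $\sigma>0$ small, the denominator in (3.1) is at least $\cos\psi$. The numerator is $\cos(\psi+q\sigma)+O(\sigma^q)$, which is less than $\cos\psi$. Hence $\lambda_p(s)<1$.

As $s\to\infty$, a minimizer for $j=0$ must tend to $\pi/2$. The ratio there is at least $-\cos(q\|\alpha\|)/\cos\{q(\alpha-\vartheta_0)\}$, which tends to $1$. Next, taking $\alpha=\vartheta_j$ gives $\lambda_p(0)^q\le\max N_0$, and this tends to zero as $q\to1$.

For $p=4$ only $\vartheta_0=\pi/4$ matters. Reflection about $0$ or $\pi/2$ preserves $N_s$, so a minimizer $\alpha$ lies in $[0,\pi/2)$. At that point $N_s(\alpha)-\Lambda\cos(q\alpha-\pi/3)$ and its derivative both vanish. With $b=2^{1/3}(1+s^{4/3})$, the two equations combine to give
$$1+\Lambda e^{-i\pi/3}=b(\cos\alpha)^{1/3}e^{-i\alpha/3}.$$
Hence ${\rm Re}\,(1+\Lambda e^{-i\pi/3})^{-3}=b^{-3}$, which is (3.2). The ratio of the left side of (3.2) to the right side has logarithmic derivative at most $-1+\frac12+2-3<0$ on $(0,1)$, so the root is unique. ∎

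### A.2 Three lemmas

**Lemma A.1.** *For even $p\ge2$, $\log|M(\zeta)|\le H(\zeta)+o(|\zeta|^q)$ as $|\zeta|\to\infty$, uniformly in $\arg\zeta$. Equality holds along every ray off the imaginary axis.*

*Proof.* Replacing $U$ by $-U$ if necessary, it suffices to treat $\int e^{\zeta u-V(u)}du$ with ${\rm Re}\,\zeta\ge0$. Write $\zeta=p(Rv_0)^{p-1}$, where $R>0$, $v_0=e^{i\beta}$ and $|\beta|\le r\pi/2$. With $u=Rv$, the exponent is
$$-R^p\big[v^p-pv_0^{p-1}v+O\{R^{-1}(1+|v|)^{p-1}\}\big].$$
Move the contour to the horizontal line through $v_0$. We claim that ${\rm Re}(v^p-pv_0^{p-1}v)$ is minimized on this line at $v_0$, and that the minimum is unique and nondegenerate if $|\beta|<r\pi/2$.

For $\beta=0$ this follows from convexity. Otherwise let $b=|\sin\beta|$ and $G(x)={\rm Re}(x+ib)^p$. The even polynomial $G$ has largest critical point $x_1=b\cot(r\pi/2)$, and $G''>0$ on $[x_1,\infty)$. At any critical point $(x+ib)^{p-1}$ is imaginary, so $|G(x)|=b|x+ib|^{p-1}$. Since $G(x_1)<0$, the point $x_1$ is a global minimizer of $G$.

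Now $\cos\beta\ge x_1$. The tangent to $G$ at $\cos\beta$ lies below $G$ on $[x_1,\infty)$ by convexity. It has nonnegative slope, so it also lies below $G$ to the left of $x_1$. If $\cos\beta>x_1$, it touches $G$ only once. This proves the claim.

The minimum equals $-(p-1)\cos(p\beta)=-H(\zeta)/R^p$, which gives the upper bound. Equality follows from (A.1). ∎

The next lemma is a version of the classical Borel–Laplace representation.

**Lemma A.2.** *Given $\delta>0$ and $0<\alpha_*<\pi/(2q)$, there are $\delta',C>0$ with the following property. Let $F$ be entire, with*
$$|F(u)|\le a_F\exp\{-{\rm Re}(u/\lambda)^p+\delta'|u|^p\},\tag{A.2}$$
*and define $L_j$ by (2.3). Then $L_j/a_F$ is entire and is bounded on compact sets, uniformly in $F$. For $|\arg(\omega_j\zeta)|\le\alpha_*$,*
$$|L_j(\zeta)|\le Ca_F\exp\{-\lambda^qD(\omega_j\zeta)+\delta|\zeta|^q\}.\tag{A.3}$$
*If $|\alpha_j-\vartheta_j|\le\alpha_*$ for all $j$, then $F(z)=\sum_j\int_{\mathcal C_j}e^{\zeta z}L_j(\zeta)\,d\zeta$.*

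*Proof.* The first assertion holds because $u^p\ge0$ on $\Gamma_j$.

For (A.3) we may assume that $|\zeta|\ge1$. Put $u=\omega_jy_0v$, where $y_0=(\lambda^p\omega_j\zeta/p)^r$. Then
$$-(u/\lambda)^p-\zeta u=(y_0/\lambda)^p(v^p-pv),\qquad (p-1)\,{\rm Re}(y_0/\lambda)^p=\lambda^qD(\omega_j\zeta).$$
Let $v$ run over the curve
$$v=\{p\sin\varphi/\sin(p\varphi)\}^re^{i\varphi},\qquad|\varphi|<\pi/p.$$
This change of contour is permitted for small $\delta'$, since $|\arg y_0|\le r\alpha_*<\pi/(2p)$. On the curve,
$$pv-v^p=|v|^p\sin\{(p-1)\varphi\}/\sin\varphi\ge|v|^p.$$
The only critical point of $pv-v^p$ on the curve is $v=1$. It is therefore the unique minimizer, with value $p-1$, and it is nondegenerate. The modulus of the integrand is at most
$$a_F\exp\big[-\{{\rm Re}(y_0/\lambda)^p-\delta'|y_0|^p\}(pv-v^p)\big],$$
and (A.3) follows for small $\delta'$.

By (A.3) and Cauchy's theorem, we may take $\mathcal C_j$ in the last assertion to be the ray $\arg\zeta=\vartheta_j$. Choose $R$ with $R\cos(\pi/p)>|z|$, and replace the part of $\Gamma_j$ inside $|u|=R$ by the arc through $R\omega_j$. Then ${\rm Re}\{\zeta(u-z)\}\ge c|\zeta|$. By Fubini's theorem, the $j$th term equals $(2\pi i)^{-1}\int F(u)(u-z)^{-1}du$ over the modified contour. In the sum over $j$ the rays cancel and the arcs form a circle, so Cauchy's formula gives $F(z)$. ∎

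**Lemma A.3.** *Let $f_X$ be a density in $\mathcal X$. Let $h$ be a complex function with $|h|\le n^{-1/4}f_X$ and $n\int|h*f_U|^2/f_W\le C_0$. Then $\mathcal R_n(\mathcal X)\ge c\,|h*f_{U^F}(t)|$, where $c$ depends only on $C_0$ and $\sup f_{U^F}$.*

*Proof.* Passing to the real or imaginary part, we may assume that $h$ is real. Take $\epsilon$ standard normal, with density $\phi$, and compare $g=0$ with $g=h/f_X$. Under the latter, $(W,Y)$ has density
$$\phi(y)\{f_W(w)+y\,(h*f_U)(w)+e(w,y)\},\qquad|e(w,y)|\le Cn^{-1/2}(1+y^2)e^{|y|}f_W(w).$$
The $\chi^2$ divergence for one observation is thus at most $(2C_0+C)/n$, so that for the sample is bounded. The two values of $\mu(t)$ differ by $|h*f_{U^F}(t)|/f_T(t)$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

### A.3 Proof of Theorem 3.1 and of the upper bound in Theorem 3.3

Lemma A.1 and the inequality $\xi x\le(x/s)^p+c_ps^q|\xi|^q$ give
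$$\log Ee^{\xi W}\le c_p(1+s^q)|\xi|^q+o(|\xi|^q)$$
as $|\xi|\to\infty$, uniformly over $\mathcal X_s$. For $s=0$ we use $|X|\le B$ instead.

Since $\lambda>\lambda_p(s)$, we can choose directions $\alpha_j$, off the imaginary axis and with $|\alpha_j-\vartheta_j|<\pi/(2q)$, and $\delta>0$, such that
$$c_p\big[N_s(\alpha_j)-\lambda^q\cos\{q(\alpha_j-\vartheta_j)\}\big]\le-3\delta .$$
By Lemma A.1, $M$ has no zeros far out on these rays, so the paths $\mathcal C_j$ exist.

Let $F$ satisfy (A.2), and write $\xi={\rm Re}\,\zeta$. Minkowski's inequality gives
$$\{EK^2(t-W)\}^{1/2}\le\sum_j\int_{\mathcal C_j}e^{\xi t}(Ee^{-2\xi W})^{1/2}\Big|\frac{L_j(\zeta)}{M(\zeta)}\Big|\,|d\zeta|\le Ca_F,\tag{A.4}$$
because, by Lemmas A.1 and A.2, the integrand is at most $Ca_Fe^{-\delta|\zeta|^q}$.

The same bound with $X$ constant justifies taking expectations under the integrals in (2.3). Lemma A.2 then gives $EK(z-U)={\rm Re}\,F(z)$. The function $F=f_{U^F}$ satisfies (A.2) for every $\delta'>0$, with a suitable $a_F$. This proves (2.1) and the second moment bound.

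Let $e_1$ and $e_0$ be the errors of $n^{-1}\sum_iY_iK(t-W_i)$ and $n^{-1}\sum_iK(t-W_i)$ as estimators of $\mu(t)f_T(t)$ and $f_T(t)$. Considering separately whether $|e_0|\le f_T(t)/2$, we obtain
$$|\hat\mu(t)-\mu(t)|\le4(|e_0|+|e_1|)/f_T(t).\tag{A.5}$$
Each of our classes is tight and $f_{U^F}$ is positive and continuous, so $f_T(t)$ is bounded below over the class. Hence $\hat\mu$ has risk $O(n^{-1/2})$. Lemma A.3 with $h=n^{-1/2}f_X$ gives the matching lower bound. This proves Theorem 3.1.

For the upper bound in Theorem 3.3(b), write $f_{U^F}(z)=e^{-z^p}\sum_la_lz^l$. Cauchy's estimates give $|a_l|\le C^{l+1}l^{-l/p}$. Let $F(z)=e^{-z^p}\sum_{l<J}a_lz^l$. Since $|z|^l\le(l/\delta')^{l/p}e^{\delta'|z|^p}$, this function satisfies (A.2) with $\lambda$ replaced by $1$ and $a_F=C^J$.

As $1>\lambda_p(0)$, the bound (A.4) applies to the kernel built from $F$. Its bias is at most
$$\sup_{|z|\le|t|+B}|F(z)-f_{U^F}(z)|\le C^JJ^{-J/p}.$$
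Take $J=\lceil p\log n/\log\log n\rceil$. The bias is then $n^{-1+o(1)}$ or smaller, and (A.5) gives a risk of at most $C^Jn^{-1/2}$. ∎

### A.4 Proof of the lower bounds in Theorem 3.3

We first construct a perturbation on a complex ray that is large at the target but hardly affects the data. We then move it to the real line.

*Step 1: the covariate density.* If $s>0$, choose $s'\in(0,s)$ with $\lambda<\lambda_p(s')$. Let $f_X\in\mathcal X_s$ be a mixture of a smooth density concentrated near zero and, with small weight, the density proportional to $\exp\{-(x/s')^p\}$. If $s=0$, put $s'=0$ and let $f_X\in\mathcal X_0$ be smooth and positive on $[-1,1]$.

Restricting the convolution integral to a unit interval around $x=ws'^q/(1+s'^q)$ gives
$$f_W(w)\ge\exp[-\{\tau+o(1)\}w^p]\quad\text{as }|w|\to\infty,\qquad\tau=(1+s'^q)^{1-p}\le1.\tag{A.6}$$

Let $j$ attain the maximum in (3.1) for $s'$, and put $\omega=\omega_j$. Note that $(\tau/2)^{-r}=2^r(1+s'^q)$. Because $N_{s'}>0$ and $\lambda<\lambda_p(s')$, we have
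$$\lambda^qD(\omega\zeta)+H(\zeta)<c_p(\tau/2)^{-r}|{\rm Re}\,\zeta|^q\quad\text{for }|\zeta|=1.$$
By compactness and homogeneity, there are $a\in(0,\lambda^{-p})$, $\kappa>\tau/2$ and $\delta>0$ such that, for all $\zeta$,
$$a^{-r}D(\omega\zeta)+H(\zeta)\le c_p\kappa^{-r}|{\rm Re}\,\zeta|^q-3\delta|\zeta|^q.\tag{A.7}$$

*Step 2: a functional on the ray.* Put $\theta=\lambda^{-p}-a>0$. For a small fixed $\sigma>0$ and a large parameter $R$, define
$$\mathcal L(G)=\int_0^\infty G(\omega y)\,b(y)\,dy,\qquad b(y)=\frac{\exp[\theta y^p\{1-(y/R)^\sigma\}]}{f_{U^F}(\omega y)}.$$
Since $\omega^p=-1$,
$$b(y)=\exp\{-ay^p-\theta R^{-\sigma}y^{p+\sigma}+O(1+|y|^{p-1})\}.$$
Hence $\int|b|\le C$, and $\mathcal L(G)$ is defined whenever $|G(z)|\le Ce^{C|z|^p}$. All constants below are independent of $R$. The integrand of $\mathcal L(f_{U^F})$ is positive, and restricting it to $[R/4,R/2]$ gives
$$\mathcal L(f_{U^F})\ge e^{cR^p}.\tag{A.8}$$

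Let $\ell(\zeta)=\int_0^\infty e^{\omega\zeta y}b(y)\,dy$. We claim that, if $\sigma$ is small enough,
$$|\ell(\zeta)|\le C\exp\{a^{-r}D(\omega\zeta)+\delta|\zeta|^q\}.\tag{A.9}$$
Put $\beta_0=\pi/\{2(p+\sigma)\}$ and write $\omega\zeta=\rho e^{i\alpha}$ with $|\alpha|\le\pi$. The path may be rotated to any ray $\arg y=\beta$ with $|\beta|\le\beta_0$. On such a ray ${\rm Re}\,y^{p+\sigma}\ge0$, so the factor involving $R$ has modulus at most one. Uniformly in $R$, $\alpha$ and $\beta$,
$$\log|\ell(\zeta)|\le c_pa^{-r}\rho^q\,\frac{\{\cos(\alpha+\beta)\}_+^q}{\cos^r(p\beta)}+o(\rho^q)+C.$$
If $|\alpha|\le(p-1)\beta_0$, take $\beta=r\alpha$, so that the fraction equals $\cos(q\alpha)$. Otherwise take $\beta=\beta_0\,{\rm sgn}\,\alpha$. The fraction is then at most $\cos(p\beta_0)$, which tends to zero with $\sigma$. This proves (A.9).

By Lemma A.1, $M$ decays like $\exp(-c|\eta|^q)$ or faster on each vertical line $\zeta=\xi+i\eta$. So the inversion formula $f_U(u)=(2\pi)^{-1}\int e^{\zeta u}M(\zeta)\,d\eta$ holds for complex $u$, and the integral of the modulus is at most $Ce^{C|u|^p}$ for fixed $\xi$. Fubini's theorem, Lemma A.1, (A.7) and (A.9) now give, for real $w$,
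$$|\mathcal L\{f_U(w+\cdot)\}|=\frac1{2\pi}\Big|\int e^{\zeta w}\ell(\zeta)M(\zeta)\,d\eta\Big|\le C\exp(\xi w+c_p\kappa^{-r}|\xi|^q).$$
The last constant does not depend on $\xi$. Minimizing over $\xi$,
$$|\mathcal L\{f_U(w+\cdot)\}|\le Ce^{-\kappa w^p}.\tag{A.10}$$

*Step 3: transfer to the real line.* Let $\mathcal H=L_2(dw/f_W)$ and
$$\Psi(z)=\big(f_{U^F}(z),\,f_U(\cdot-t+z)\big)\in\mathbb C\oplus\mathcal H.$$
We have $|f_U(w+z)|\le C\exp(-\frac34w^p+C|z|^p)$. By (A.6), $\Psi$ is therefore entire, with $\|\Psi(z)\|+\|\Psi'(z)\|\le Ce^{C|z|^p}$. The first component of $\mathcal L(\Psi)$ is at least $e^{cR^p}$, by (A.8). The second has norm at most $C$, by (A.6), (A.10) and $2\kappa>\tau$.

We now modify $\mathcal L$ three times. Each modification changes $\mathcal L(\Psi)$ by $O(1)$ in norm.

First, discard the range $y>C_1R$, where $C_1\ge2$ is a large constant. On that range $|b(y)|\le C\exp(-\theta C_1^\sigma y^p)$, which outweighs the growth of $\Psi$.

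Second, replace $\Psi$ by its Lagrange interpolant at $J=\lceil C_2R^p\rceil$ equally spaced points spanning $[t-d,t+d]$. Here $d=R$ if $s>0$ and $d=\frac12$ if $s=0$. For $|z|\le C_1R$, Hermite's remainder formula on the circle of radius $5C_1R$ bounds the interpolation error by $C2^{-J}\exp\{C(5C_1R)^p\}$. This is $O(1)$ if $C_2$ is large. On the same disc, the moduli of the Lagrange basis polynomials sum to at most $(2eC_1R/d)^J$. The functional is now integration against a complex measure on the nodes, of total variation at most $e^{CQ}$, where
$$Q=R^p\ \text{ if }s>0,\qquad Q=R^p\log R\ \text{ if }s=0.$$

Third, convolve this measure with a smooth, compactly supported probability density, scaled to have width $e^{-C_3Q}$. For large $C_3$, the bound on $\Psi'$ shows that the change is $O(1)$.

Call the resulting function $\nu$, and put $h_0(x)=\nu(t-x)$. Then
$$|h_0*f_{U^F}(t)|\ge e^{cR^p}-C,\qquad\int|h_0*f_U|^2/f_W\le C.$$
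The support of $h_0$ lies in $[-2d,2d]$, where $f_X\ge e^{-CQ}$. For any fixed $k$, the function $h_0/f_X$ and its first $k$ derivatives are thus bounded by $e^{C_4Q}$.

*Step 4: conclusion.* Choose $R$ so that $C_4Q=\frac14\log n$, and apply Lemma A.3 with $h=n^{-1/2}h_0$. This gives $\mathcal R_n(\mathcal X_s)\ge cn^{-1/2}e^{cR^p}$. Finally, $R^p\asymp\log n$ if $s>0$, and $R^p\asymp\log n/\log\log n$ if $s=0$. ∎

### A.5 Proof of Theorem 3.2

*The phase $S$.* The contours $\Gamma_0,\dots,\Gamma_{p/2-1}$ add up to the real line, and $f_U$ is even, so $f_U^{\rm Ft}=\sum_{j<p/2}A_j$. The reflection $u\mapsto-\bar u$ gives $A_j^*=A_{p/2-1-j}$. Hence $f_U^{\rm Ft}=A+A^*$.

Apply (A.1) on the curve used in Lemma A.2. Uniformly in a narrow sector around the positive axis, it gives
$$\log A_0(\eta)=-c_pe^{i\psi}\eta^q\{1+o(1)\}.$$
By (A.3), the terms $A_j$ with $0<j<p/2-1$ are exponentially smaller than $A_0$ in a sufficiently narrow sector. So $A$ has no zeros far out in the sector, and $\log A$ has the same expansion.

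Put $S=i\{\log A-(\log A)^*\}$. Then $A^*/A=e^{iS}$, and $S$ is real on the axis. By Cauchy's estimates, in a smaller sector and for each $l\ge0$,
$$S^{(l)}(\eta)=2c_p\sin\psi\;\frac{d^l\eta^q}{d\eta^l}+o(|\eta|^{q-l}).\tag{A.11}$$

Choose $\sigma$ inside this sector with $\sin^q\sigma<2\sin\psi\sin(q\sigma)$, which is possible because $q>1$. Then take $\eta_0$ large, with $S(\eta_0)\in2\pi\mathbb Z$. Integrating $S'$ gives
$${\rm Im}\,S(\eta_0+ye^{-i\sigma})\le-c_1y\qquad(y\ge0).\tag{A.12}$$
In particular, $1+e^{iS}$ has no zero on $\mathcal C$.

*Unbiasedness.* On $\mathcal C$, Lemma A.1 gives
$$E|\cos\{\eta(z-U)\}|\le C\exp[c_p\{\sin^q\sigma+o(1)\}|\eta|^q].$$
By (A.11) and the choice of $\sigma$, expectations may be taken under the integral in (2.4). Also $E\cos\{\eta(z-U)\}=\cos(\eta z)f_U^{\rm Ft}(\eta)$ and $f_U^{\rm Ft}/(1+e^{iS})=A$. Therefore
$$EK(z-U)=\frac1\pi\int_0^{\eta_0}\cos(\eta z)f_U^{\rm Ft}(\eta)\,d\eta+\frac2\pi\,{\rm Re}\int_{\mathcal C}\cos(\eta z)A(\eta)\,d\eta.$$
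Since $|A(\eta)|\le Ce^{-c|\eta|^q}$ in the sector, we may rotate $\mathcal C$ to $[\eta_0,\infty)$, where $2\,{\rm Re}\,A=f_U^{\rm Ft}$. Fourier inversion gives $EK(z-U)=f_U(z)$.

*Growth.* It suffices to bound $\int_{\mathcal C}e^{i\eta w}(1+e^{iS})^{-1}d\eta$ for real $w$. With $l_0=\lceil(1+|w|)/c_1\rceil$, write
$$\frac1{1+e^{iS}}=\sum_{l=1}^{l_0}(-1)^{l-1}e^{-ilS}+\frac{(-1)^{l_0}e^{-il_0S}}{1+e^{iS}}.$$
By (A.12), $|e^{i\eta w-il_0S}|\le1$ on $\mathcal C$, so the last term contributes $O(1)$.

In each other term we move $\mathcal C$ to the real axis, obtaining an improper integral. The connecting vertical segments contribute nothing in the limit, because ${\rm Im}\,S(x-iv)\le-cx^rv$ in the sector for $v\ge0$.

Split the real integral at $\eta_l=\eta_0+C(|w|/l)^{p-1}$, with $C$ large. By (A.11), the phase $lS(\eta)-w\eta$ has second derivative at least $cl\eta_l^{r-1}$ on $[\eta_0,\eta_l]$. Beyond $\eta_l$ its first derivative is increasing and at least $cl$. Van der Corput's second and first derivative tests (Stein, 1993, Chapter VIII) give
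$$\Big|\int_{\eta_0}^\infty e^{i\{w\eta-lS(\eta)\}}d\eta\Big|\le Cl^{-1/2}\eta_l^{(1-r)/2}+\frac Cl\le\frac{C(1+|w|)^{p/2-1}}{l^{(p-1)/2}}+\frac Cl .$$
The second inequality uses $l\le l_0$. Summing over $l\le l_0$ proves (3.3), since $p\ge4$.

Thus $EK^2(t-W)\le C(1+E|X|^{p-2})$. The rate follows from (A.5) and Lemma A.3, as in Section A.3. ∎

### A.6 Proof of Theorem 3.4

For large $\Omega$, put $R=S'(\Omega)\asymp\Omega^r$ and $\Delta=\Omega/R\asymp R^{p-2}$. Let $b$ be a smooth probability density supported in $[-1,1]$, and set
$$b_\Omega(\eta)=b\{(\eta-\Omega)/\Delta\},\qquad\nu(x)=\int e^{i\eta x}\,\frac{b_\Omega(\eta)}{A^*(\eta)}\,d\eta.$$
The function $\nu$ is a Schwartz function. Since $f_U^{\rm Ft}/A^*=1+e^{-iS}$, we have $\nu*f_U=\chi_0+\chi_1$, where
$$\chi_0(w)=\int e^{i\eta w}b_\Omega(\eta)\,d\eta,\qquad\chi_1(w)=\int e^{i\eta w-iS(\eta)}b_\Omega(\eta)\,d\eta .$$
Here $\chi_0(0)=\Delta$, and integration by parts gives $\chi_1(0)=O(1/R)$.

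By (A.11), each derivative of positive order of $S(\eta)-R\eta$ is bounded on the support of $b_\Omega$, uniformly in $\Omega$. Plancherel's identity therefore gives
$$\int|\chi_0(w)|^2(1+|w|)^{2p}\,dw+\int|\chi_1(w)|^2(1+|w-R|)^{2p}\,dw\le C\Delta.$$

Let $f_1$ be the density proportional to $(1+x^2)^{-p}$, and take
$$f_X(x)=(1-\pi_0-\pi_0R^{-\gamma})\,b(x)+\pi_0f_1(x)+\pi_0R^{-\gamma}f_1(x-R).$$
For a small constant $\pi_0>0$, this density belongs to $\mathcal M_\gamma$ for all large $R$. Moreover,
$$f_W(w)\ge c(1+|w|)^{-2p}+cR^{-\gamma}(1+|w-R|)^{-2p}.$$

Put $h(x)=(n\Delta R^\gamma)^{-1/2}\nu(x-t)$. The last three displays give $n\int|h*f_U|^2/f_W\le C$, with $C$ independent of $\Omega$. For fixed $\Omega$ and large $n$, the function $h/f_X$ and its first $k$ derivatives are bounded by $n^{-1/4}$. Lemma A.3 gives
$$\liminf_{n\to\infty}n^{1/2}\mathcal R_n(\mathcal M_\gamma)\ge c(\Delta R^{-\gamma})^{1/2}\ge cR^{(p-2-\gamma)/2}.$$
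Since $\gamma<p-2$, letting $\Omega\to\infty$ completes the proof. ∎
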